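# Sharp Berry–Esseen bounds of recursive kernel density estimators under polynomial strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_j\}$ be stationary with $\alpha(m)=O(m^{-\tau})$, $\tau>2$. Suppose that the marginal density is positive and continuous at $x$, and that the bivariate densities satisfy the usual boundedness condition. For bounded kernels of bounded support and mildly regular decreasing bandwidths with $nb_n\to\infty$, we show that the two standard recursive density estimators, standardized by their means and variances, are within Kolmogorov distance $O(\delta_n+n^{-\tau/(2\tau+1)})$ of the normal law, where
$$\delta_n=(nb_n)^{-1/2}+\min\{b_n^{1-2/\tau},\ b_n^{1-4/\tau}(nb_n)^{-1/2}\}.$$
If $b_n=O(n^{-1/9})$, the bound is $O(\delta_n)$, and for nonnegative kernels one fixed process attains it at all large $n$. For Lipschitz kernels and $b_n=cn^{-\gamma}$ with any $0<\gamma<1$, the rate $(nb_n)^{-1/2}$ of the independent case holds whenever $\tau\ge4$. The exponent $4$ cannot be lowered.

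*Key words and phrases.* Berry–Esseen bound, recursive kernel estimator, α-mixing, optimal rate.

## 1. Introduction

Let $\{X_j\}$ be a stationary sequence with marginal density $f$. Given a kernel $K$ and bandwidths $b_j\downarrow0$, consider
$$\widehat f_n(x)=\frac1{n\sqrt{b_n}}\sum_{j=1}^n b_j^{-1/2}K\Big(\frac{x-X_j}{b_j}\Big),\qquad \widetilde f_n(x)=\frac1n\sum_{j=1}^n\frac1{b_j}K\Big(\frac{x-X_j}{b_j}\Big).$$
These estimators are due to Wegman and Davies [13] and to Wolverton and Wagner [14], respectively. Unlike the classical kernel estimator, they can be updated without returning to earlier observations. Masry [8] proved their asymptotic normality for dependent data.

The closest earlier work on the rate of this convergence is that of Liu and Niu [7]. They assumed $\alpha(m)=O(m^{-\tau})$ with $\tau>6$ and used large and small blocks. For every admissible choice of blocks their bounds are at least of order $b_n^{1/3}+(nb_n^2)^{-1/2}$, and hence at least of order $n^{-1/8}$. Liang and Baek [6] treated negatively associated samples.

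For the non-recursive estimator, Yang and Hu [15] considered φ-mixing samples. Kuffner, Lee and Young [4] studied that estimator under strong mixing, with bounded joint densities of all orders and normalization by the limiting variance. Their error is $O((nb_n)^{-1/2}+b_n\log n)$ under exponential mixing. Under polynomial mixing it contains a term larger than $(nb_n)^{-1/4}$. The general Berry–Esseen theorems of Tikhomirov [12], Rio [9] and Jirak [3] concern partial sums of a fixed stationary sequence. The summands of a recursive estimator form instead a non-stationary triangular array.

In this paper we find the exact worst-case rate for both recursive estimators, for all $\tau>2$, nonnegative kernels and $b_n=O(n^{-1/9})$. For instance, at $b_n=n^{-1/5}$ the rate is $n^{-2/5}$ when $\tau\ge4$, whereas the bounds of [7] are no better than $n^{-1/15}$. For Lipschitz kernels and $\tau\ge4$ we also reach the rate $(nb_n)^{-1/2}$ for power bandwidths that decrease arbitrarily slowly. That proof uses the fact that shifting the sample in time slightly dilates every kernel in the sum.

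Several ideas are borrowed. The recursion for characteristic functions is a form of Rio's Lindeberg method [10]. Deleting a neighborhood of a block goes back to Stein [11] and Tikhomirov [12]. The combination of density and mixing bounds for covariances is classical; see [8]. Averaging over shifts is van der Corput's device [5], and the long runs in our example are in the spirit of Davydov [1].

Recall that the α-mixing coefficients are
$$\alpha(m)=\sup_k\sup\{|P(A\cap A')-P(A)P(A')|:\ A\in\sigma(X_j,j\le k),\ A'\in\sigma(X_j,j\ge k+m)\}.$$

Section 2 contains the assumptions and results. Section 3 derives the results from five lemmas, which are proved in the Appendix (Section 4).

## 2. Main results

The letters $C,c$ denote positive constants independent of $n$, and $A\asymp A'$ means $cA'\le A\le CA'$. The standard normal distribution function is $\Phi$. Put $f_{1n}=\widehat f_n$ and $f_{2n}=\widetilde f_n$, and fix $\nu\in\{1,2\}$. We use the following assumptions.

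- **(A1)** $\{X_j\}$ is strictly stationary with $\alpha(m)=O(m^{-\tau})$. The density $f$ is continuous at $x$, and $f(x)>0$.
- **(A2)** The pair $(X_1,X_{1+k})$ has a density $f(y,z,k)$, and $\sup_{k\ge1}\sup_{y,z}|f(y,z,k)-f(y)f(z)|<\infty$.
- **(A3)** $K$ is bounded and measurable, vanishes outside some interval $[-B,B]$, and $\int K=1$.
- **(A4)** $b_n$ is non-increasing, $b_n\to0$ and $nb_n\to\infty$. If $\nu=1$, then $\sum_{j\le n}b_j=O(nb_n)$. If $\nu=2$, then $b_{\lceil n/2\rceil}=O(b_n)$.

*Remark 2.1.* The condition for $\nu=1$ is that of [7], and it implies the condition for $\nu=2$. For $\nu=2$, [7] assumes that $n^{-1}\sum_{j\le n}b_n/b_j$ has a positive limit, which is also stronger than our condition. Indeed, if this average is at least $\theta>0$, monotonicity gives $b_{\lceil(1-\theta/2)n\rceil}\le2b_n/\theta$, and this can be iterated.

Put $\sigma_{\nu n}^2=nb_n\operatorname{Var}f_{\nu n}(x)$, $\sigma_1^2=f(x)\int K^2$, and
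$$\Delta_{\nu n}=\sup_y\Big|P\Big(\frac{\sqrt{nb_n}\,[f_{\nu n}(x)-Ef_{\nu n}(x)]}{\sigma_{\nu n}}\le y\Big)-\Phi(y)\Big|,$$
$$\delta_n=(nb_n)^{-1/2}+\min\{b_n^{1-2/\tau},\ b_n^{1-4/\tau}(nb_n)^{-1/2}\}.$$
Note that $\delta_n\asymp(nb_n)^{-1/2}$ when $\tau\ge4$.

**Theorem 2.1.** *Assume (A1)–(A4) with $\tau>2$. Then*
$$\Delta_{\nu n}=O\big(\delta_n+n^{-\tau/(2\tau+1)}\big).$$
*In particular, $\Delta_{\nu n}=O(\delta_n)$ if $b_n=O(n^{-1/9})$.*

**Corollary 2.1.** *Under the assumptions of Theorem 2.1 with $\nu=1$, suppose that $|f(y)-f(x)|\le C|y-x|$ near $x$. Then*
$$\sup_y\big|P\big(\sigma_1^{-1}\sqrt{nb_n}\,[\widehat f_n(x)-E\widehat f_n(x)]\le y\big)-\Phi(y)\big|=O\big((nb_n)^{-1/2}+b_n^{1-2/\tau}\big).$$

**Corollary 2.2.** *Under the assumptions of Theorem 2.1 with $\nu=2$, suppose that $f''$ exists and is bounded near $x$, that $\int zK(z)dz=0$, and that $\sum_{j\le n}b_j^2=O(nb_n^2)$. Then*
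$$\sup_y\big|P\big(\sigma_{2n}^{-1}\sqrt{nb_n}\,[\widetilde f_n(x)-f(x)]\le y\big)-\Phi(y)\big|=O\big(\delta_n+\sqrt{nb_n^5}\big).$$

The next theorem covers $b_n=cn^{-\gamma}$ for every $0<\gamma<1$.

**Theorem 2.2.** *Assume (A1)–(A4) with $\tau\ge4$. Suppose that $K$ is Lipschitz on $\mathbb R$ and that $\log(b_j/b_{j+1})\asymp1/j$ for large $j$. Then $\Delta_{\nu n}=O((nb_n)^{-1/2})$.*

**Theorem 2.3.** *Let $\tau\ge2$ and $\gamma>0$. There is a process satisfying (A1) and (A2), with $X_j$ uniform on $[x-4,x+4]$, for which the following holds. Let $\nu\in\{1,2\}$, let $K\ge0$ satisfy (A3), and let $b_n=O(n^{-\gamma})$ satisfy (A4).*

(a) *If $\tau>2$, then $\Delta_{\nu n}\ge c\delta_n$ for all large $n$.*

(b) *If $\tau=2$ and $nb_n^3=O(1)$, then $\liminf_n\Delta_{\nu n}>0$.*

**Corollary 2.3.** *Let $K\ge0$ be Lipschitz and satisfy (A3). Let $b_n=cn^{-\gamma}$ with $0<\gamma\le1/2$, and let $\tau>2$. Then $\Delta_{\nu n}=O((nb_n)^{-1/2})$ for every process satisfying (A1) and (A2) if and only if $\tau\ge4$.*

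*Remark 2.2.* The bounds of [7] contain $(q/p)^{1/3}+(p/(nb_n^{3/2}))^{1/2}$, where the block lengths satisfy $q\ge1$, $pb_n\to0$ and $pb_n^{1/2}\to\infty$. This gives the lower limit stated in the Introduction. For $\tau>6$ the bound of Theorem 2.1 is $O((nb_n)^{-1/2}+n^{-6/13})$, so it is always of smaller order.

*Remark 2.3.* For bandwidths larger than $n^{-1/9}$ and outside the scope of Theorem 2.2, we do not know whether the term $n^{-\tau/(2\tau+1)}$ can always be removed.

## 3. Proofs of main results

Throughout, $n$ is large. Write $b=b_n$, $N=nb$, $\rho=b^{1-2/\tau}$ and $m_0=b^{-2/\tau}$, so that
$$\delta_n=N^{-1/2}+\rho\min(1,m_0/\sqrt N).$$
For $1\le j\le n$ let
$$w_j=(b/b_j)^{\nu/2},\qquad g_j(y)=w_jK\Big(\frac{x-y}{b_j}\Big),\qquad \xi_j=g_j(X_j)-Eg_j(X_j).$$
Put $S_k=\sum_{j\le k}\xi_j$, $V_k=ES_k^2$, $\varphi_k(t)=Ee^{itS_k}$, $S=S_n$ and $\sigma^2=V_n$. The standardized estimator is $S/\sigma$, and $\sigma^2=N\sigma_{\nu n}^2$.

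The numbers $a_j=w_jb_j/b\ge1$ are non-increasing in $j$, and (A4) gives $\sum_{j\le n}a_j^2\le Cn$. Also $w_j\le1$ and $w_j^2b_j\le b$. For $j>n/2$ we have $b_j\asymp b$ and $w_j\asymp a_j\asymp1$.

By (A1) and (A2), for all $h,h'>0$ and $j\ne k$,
$$P(|X_j-x|\le h)\le Ch,\qquad P(|X_j-x|\le h,\ |X_k-x|\le h')\le Chh'.\tag{3.1}$$
Consequently
$$|\xi_j|\le C,\quad E\xi_j^2\le Cb,\quad E|\xi_j|\le Ca_jb,\quad E|\xi_j\xi_k|\le Ca_ja_kb^2\quad(j\ne k).\tag{3.2}$$
Continuity of $f$ at $x$ gives $E\xi_j^2\ge cb$ for $j>n/2$.

For $0<\lambda\le1$ put $\theta_\lambda(m)=\min(\lambda b^2,m^{-\tau})$ and $\theta=\theta_1$. If $\tau>2$, splitting the sums at $m=(\lambda b^2)^{-1/\tau}$ gives
$$\sum_{m\ge1}\theta_\lambda(m)\le C\lambda^{1-2/\tau}b\rho,\qquad \sum_{m\ge1}m\theta_\lambda(m)\le C\lambda^{1-2/\tau}b\rho m_0.\tag{3.3}$$

Lemmas 3.1–3.3 assume (A1)–(A4) with $\tau>2$.

**Lemma 3.1.** *We have $\sigma^2=\sum_{j\le n}E\xi_j^2+O(N\rho)\asymp N$. Moreover $V_k\le\sigma^2$ for all $k\le n$, and $\sigma^2-V_k\ge cN$ for $k\le7n/8$.*

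**Lemma 3.2.** *Fix $C_1,c_1>0$ and an integer $r\ge1$. Let $J$ be an interval of integers, and let $0\le s\le\min(1,1/(2C_1))$. Let $\zeta_j$, $j\in J$, be real functions with*
$$|\zeta_j(y)|\le C_1s\,1\{|y-x|\le C_1b\},\qquad \int\zeta_j^2\ge c_1s^2b.$$
*Let $F$ be a function of the observations before $J$ with $|F|\le1$, and let $H$ be a bounded function of those after $J$. Then*
$$\Big|E\Big[F\,e^{i\sum_{j\in J}\zeta_j(X_j)}H\Big]\Big|\le C\Big\{\big(1+s\sqrt{|J|b}\big)^{-r}E|H|+(bs^2)^\tau\|H\|_\infty\Big\}.$$

Fix $t_0\in(0,1]$ such that Lemma 3.2 applies, with $s=|t|$, to the functions $tg_j$, $j>n/2$, whenever $|t|\le t_0$.

**Lemma 3.3.** *For $0<U\le t_0\sqrt N$,*
$$\int_{|t|\le U/\sqrt N}\big|\varphi_n(t)-e^{-\sigma^2t^2/2}\big|\frac{dt}{|t|}\le C\{\delta_n+(U^2/n)^\tau\}.$$

**Lemma 3.4.** *Under the assumptions of Theorem 2.2, suppose that $b>n^{-1/9}$ and $n^{7/16}/\sqrt N\le T\le t_0/2$. Let $h(y)=\int\psi(t)e^{itTy}dt$ be real-valued, where $\psi$ is smooth, is supported in $\{1/2\le|t|\le2\}$, and has derivatives of orders $0,\dots,6$ bounded by a fixed constant. Then*
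$$\sup_a|Eh(S-a)|\le Cn^{-1/2-1/250}.$$

**Lemma 3.5.** *Let $\tau\ge2$ and $\gamma>0$. There is a process satisfying (A1) and (A2), with $X_j$ uniform on $[x-4,x+4]$, such that for all $\nu,K,b_n$ as in Theorem 2.3, uniformly in $1\le u\le2$,*
$$\varphi_n(u/\sigma)=e^{-u^2/2+\Lambda_n(u)}+O(\varepsilon_nN^{-1/2}),\qquad \operatorname{Re}\Lambda_n\ge0\ge\operatorname{Im}\Lambda_n.$$
*If $\tau>2$, then $\varepsilon_n\to0$, $\Lambda_n\to0$ and $|\Lambda_n|\ge c\delta_n$. If $\tau=2$ and $nb^3=O(1)$, then $\varepsilon_n=1$ and $\operatorname{Re}\Lambda_n\ge c$.*

*Proof of Theorem 2.1.* Take $U=\min(t_0\sqrt N,\ n^{\tau/(2\tau+1)})$. Lemma 3.3 and the smoothing inequality (Lemma 4.2) give
$$\Delta_{\nu n}\le C\{\delta_n+(U^2/n)^\tau+U^{-1}\}\le C\{\delta_n+n^{-\tau/(2\tau+1)}\}.$$
Now let $b=O(n^{-1/9})$. We check that $n^{-\tau/(2\tau+1)}=O(\delta_n)$.

- If $\tau\ge4$, use $N^{-1/2}\ge cn^{-4/9}$.
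- If $\tau<4$ and $m_0\ge\sqrt N$, then $N\le b^{-2}$, so $N^{-1/2}\ge n^{-1/3}$.
- If $\tau<4$ and $m_0<\sqrt N$, then $\delta_n\ge n^{-1/2}b^{1/2-4/\tau}\ge cn^{-1/2+(8-\tau)/(18\tau)}$. This suffices, because $(8-\tau)/(18\tau)\ge1/(4\tau+2)$ is equivalent to $(\tau-4)(\tau+1)\le0$. □

*Proof of Corollary 2.1.* Here $E\xi_j^2=b\{\sigma_1^2+O(b_j)\}$. Lemma 3.1 and (A4) therefore give $|\sigma_{1n}^2-\sigma_1^2|\le C\rho$, so the change of normalization costs $O(\rho)$. The term $n^{-\tau/(2\tau+1)}$ is $O(\delta_n)$ if $b\le n^{-1/9}$, and it is at most $\rho$ otherwise. □

*Proof of Corollary 2.2.* Taylor's formula gives $|E\widetilde f_n(x)-f(x)|\le Cn^{-1}\sum_{j\le n}b_j^2\le Cb^2$. The change of centering thus costs $O(\sqrt{nb^5})$. If $b\le n^{-1/9}$, apply Theorem 2.1. Otherwise $nb^5>1$ and the bound is trivial. □

*Proof of Theorem 2.2.* We may take $\tau=4$, and by Theorem 2.1 we may assume $b>n^{-1/9}$. Put $T_0=n^{7/16}/\sqrt N$ and $T_1=t_0/4$. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. On $[-T_1,T_1]$,
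$$1=\chi(t/T_0)+\sum_T\{\chi(t/T)-\chi(2t/T)\},$$
where $T$ runs through $2T_0,4T_0,\dots$ up to the first value that is at least $T_1$.

Insert this identity in the integral of Lemma 4.2, applied with the parameter $T_1$. By Lemma 3.3 with $U=2n^{7/16}$, the first piece is $O(N^{-1/2})$. In each of the $O(\log n)$ other pieces the Gaussian term is $O(e^{-cn^{7/8}})$. The term containing $\varphi_n$ has modulus $|Eh(S-a)|$, where $h$ is as in Lemma 3.4 with
$$\psi(t)=\widehat\kappa(tT/T_1)\,\frac{\chi(t)-\chi(2t)}{it}.$$
These pieces contribute $o(n^{-1/2})$ in total. Since $1/(T_1\sigma)=O(N^{-1/2})$, the theorem follows. □

*Proof of Theorem 2.3.* Use the process of Lemma 3.5.

(a) Since $\Lambda_n$ lies in the fourth quadrant, $\operatorname{Re}\{(1+i)\Lambda_n\}\ge|\Lambda_n|$. As $\Lambda_n\to0$, it follows that
$$\operatorname{Re}\big\{(1+i)\big(\varphi_n(u/\sigma)-e^{-u^2/2}\big)\big\}\ge c\delta_n,\qquad 1\le u\le2.$$
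Take a nonzero smooth $\chi_0\ge0$ supported in $[1,2]$, and put $h(y)=\int\chi_0(u)e^{iuy}du$. Integration by parts gives
$$c\delta_n\le\Big|Eh(S/\sigma)-\int h\,d\Phi\Big|\le\|h'\|_1\Delta_{\nu n}.$$

(b) We have $\liminf_n|\varphi_n(1/\sigma)|>e^{-1/2}$. Hence no subsequence of $S/\sigma$ converges to the standard normal law. □

*Proof of Corollary 2.3.* For $\tau\ge4$ apply Theorem 2.2. For $\tau<4$,
$$\delta_n\sqrt N\ge\min\{n^{1/2}b^{3/2-2/\tau},\ b^{1-4/\tau}\}\to\infty,$$
and Theorem 2.3(a) applies. □

## 4. Appendix

**Lemma 4.1** ([2, Theorem A.5], applied to real and imaginary parts). *If $F$ and $G$ are bounded complex functions of $\{X_j:j\le k\}$ and $\{X_j:j\ge k+m\}$, respectively, then*
$$|EFG-EF\,EG|\le16\,\alpha(m)\|F\|_\infty\|G\|_\infty.$$

Fix an even Schwartz probability density $\kappa$ whose characteristic function $\widehat\kappa$ vanishes outside $[-1,1]$. The next lemma is a version of Esseen's inequality.

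**Lemma 4.2.** *For every $T>0$,*
$$\Delta_{\nu n}\le C\sup_a\Big|\int\widehat\kappa(t/T)\,\frac{\varphi_n(t)-e^{-\sigma^2t^2/2}}{t}\,e^{-ita}dt\Big|+\frac C{T\sigma}.$$

*Proof.* Let $G(y)=P(S\le y)-\Phi(y/\sigma)$ and $\kappa_T(y)=T\kappa(Ty)$. Choose $A$ with $\int_{|y|>A}\kappa\le1/4$. Evaluate $G*\kappa_T$ at distance $A/T$ from a point where $|G|$ is nearly maximal, to the right if $G>0$ there and to the left otherwise. Monotonicity of distribution functions gives
$$\|G*\kappa_T\|_\infty\ge\tfrac34\{\Delta_{\nu n}-2A/(T\sigma)\}-\tfrac14\Delta_{\nu n}.$$
Now apply Fourier inversion. □

*Proof of Lemma 3.1.* By (3.2) and Lemma 4.1, $|E\xi_j\xi_k|\le Ca_j^2\theta(k-j)$ for $j<k$. By (3.3), the sum over all such pairs is $O(N\rho)=o(N)$. This gives the estimate of $\sigma^2$ and the assertion for $k\le7n/8$.

Put
$$d_k=V_k-V_{k-1}=E\xi_k^2+2\sum_{j<k}E\xi_j\xi_k.$$
If $k>7n/8$, the terms with $j\le n/2$ contribute $O(n^{1-\tau})=o(b)$, and those with $j>n/2$ contribute $O(b\rho)$. Thus $d_k>0$ for these $k$, which completes the proof. □

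*Proof of Lemma 3.2.* The case $s=0$ is trivial. Put $z=s\sqrt{|J|b}$, $L=\lceil1/(bs^2)\rceil$ and $p=\lfloor|J|/(4rL)\rfloor$. If $p=0$, then $z^2\le8r$ and there is nothing to prove. Otherwise $p\ge c(1+z)^2$.

*Step 1. One block.* For an interval $I\subset J$ put
$$e(I)=\prod_{j\in I}e^{i\zeta_j(X_j)},\qquad \pi(I)=\prod_{j\in I}Ee^{i\zeta_j(X_j)},\qquad \eta_j=e^{i\zeta_j(X_j)}-1.$$
If $I$ ends at $k-1$, telescoping gives
$$Ee(I\cup\{k\})-Ee(I)\,Ee^{i\zeta_k(X_k)}=\sum_{j\in I}E\big[(\eta_k-E\eta_k)\,\eta_j\,e(\{l\in I:l<j\})\big].$$
By (3.1) and Lemma 4.1, the $j$th term is at most $Cs^2\theta(k-j)$ in modulus. Induction and (3.3) yield
$$|Ee(I)-\pi(I)|\le C|I|s^2b\rho.\tag{4.1}$$
Moreover,
$$1-|Ee^{i\zeta_j(X_j)}|^2\asymp\operatorname{Var}\zeta_j(X_j)\asymp s^2b.$$
Hence $c\le|\pi(I)|\le1-c$ when $|I|=L$.

Let a block $I$ consist of three consecutive intervals $I_1,I_2,I_3$ of length $L$, and put
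$$Y_I=\overline{e(I)}\,\{e(I_2)-Ee(I_2)\}.$$
By (4.1) and Lemma 4.1,
$$EY_I=\overline{\pi(I_1)\pi(I_3)}\,\{1-|\pi(I_2)|^2\}+O(\rho),$$
so $|EY_I|\ge c$. Thus $Z_I=1-Y_I/EY_I$ is centered and bounded by a constant.

*Step 2. Products of averages.* Place $r$ groups in $J$, each consisting of $p$ consecutive blocks followed by a gap of length $L$. Let $\bar Z_g$ be the average of $Z_I$ over group $g$. Since $\sum\alpha(m)<\infty$, we have $E|\bar Z_g|^2\le C/p$. Put $P_0=1$ and $P_g=\bar Z_1\cdots\bar Z_g$.

For a block $I$ in group $g$,
$$Fe(J)H\,P_{g-1}Y_I=F'\,\{e(I_2)-Ee(I_2)\}\,H',$$
where $F'$ depends only on observations before $I$ and $H'$ only on those after $I$. Also $|F'|\le C$ and $|H'|=|H|$. The middle factor is centered, so two applications of Lemma 4.1 bound the expectation by $CL^{-\tau}\|H\|_\infty$. Since $P_{g-1}-P_g$ is the average of $P_{g-1}Y_I/EY_I$ over group $g$, we obtain
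$$|E[Fe(J)H]-E[Fe(J)HP_r]|\le CL^{-\tau}\|H\|_\infty.$$
Finally, Lemma 4.1 across the $r$ gaps gives
$$E|HP_r|\le E|H|\prod_gE|\bar Z_g|+CL^{-\tau}\|H\|_\infty\le Cp^{-r/2}E|H|+CL^{-\tau}\|H\|_\infty.$$
As $L^{-1}\le bs^2$, the lemma follows. □

*Proof of Lemma 3.3.* Let $|t|\le t_0$ and $u=|t|\sqrt N$. Put
$$\eta_j=e^{it\xi_j}-1,\qquad \eta_j^\circ=\eta_j-E\eta_j,\qquad c_{jk}=E\eta_j\eta_k^\circ,\qquad R_k=\varphi_k-e^{-t^2d_k/2}\varphi_{k-1}.$$
Then
$$\varphi_n-e^{-t^2\sigma^2/2}=\sum_{k=1}^ne^{-t^2(\sigma^2-V_k)/2}R_k.\tag{4.2}$$

*Step 1. A bound for all $k$.* The identity $e^{itS_{k-1}}=1+\sum_{j<k}\eta_je^{itS_{j-1}}$ gives
$$\varphi_k=\Big(1+E\eta_k+\sum_{j<k}c_{jk}\Big)\varphi_{k-1}+\sum_{j<k}D_{jk},$$
where
$$D_{jk}=E[\eta_k^\circ\eta_je^{itS_{j-1}}]-c_{jk}\varphi_{k-1}.\tag{4.3}$$
Applying the identity once more, we get
$$D_{jk}=\sum_{l<j}T_{ljk}+c_{jk}(\varphi_{j-1}-\varphi_{k-1}),\qquad T_{ljk}=E[(\eta_k^\circ\eta_j-c_{jk})\eta_le^{itS_{l-1}}].\tag{4.4}$$

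We have $|\eta_j|\le|t\xi_j|$ and $|\eta_j-it\xi_j|\le Ct^2|\xi_j|$. Hence (3.2) and Lemma 4.1 give
$$E\eta_k=-\tfrac12t^2E\xi_k^2+O(|t|^3b),\qquad c_{jk}=-t^2E\xi_j\xi_k+O(|t|^3a_j^2\theta(k-j)).$$
Put $\beta_k=b+\sum_{j<k}a_j^2\theta(k-j)$. Since $|d_k|\le C\min(1,\beta_k)$,
$$|R_k|\le C|t|^3\beta_k|\varphi_{k-1}|+\sum_{j<k}|D_{jk}|.\tag{4.5}$$
Here $\sum_k\beta_k\le CN$, and $\beta_k\le Cb$ for $k>7n/8$.

With $m=k-j$ and $m'=j-l$, we also have
$$\begin{aligned}
|E[\eta_k^\circ\eta_je^{itS_{j-1}}]|+|c_{jk}\varphi_{k-1}|&\le Ct^2a_j^2\,\theta(m),\\
|T_{ljk}|&\le C|t|^3a_l^2\,\theta(\max(m,m')),\\
|c_{jk}(\varphi_{j-1}-\varphi_{k-1})|&\le C|t|^3a_j^2\,m\,\theta(m).
\end{aligned}\tag{4.6}$$
In each line the bound involving $b^2$ comes from (3.2), and the other comes from Lemma 4.1, without the factor $a_j^2$ or $a_l^2$. For $T_{ljk}$, apply Lemma 4.1 directly across the gap $m'$, or apply it to the two terms separately across the gap $m$. The last line uses $|\varphi_l-\varphi_{l-1}|\le C|t|$.

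Sum (4.6) using (3.3), and take the better of the representations (4.3) and (4.4). This gives
$$\sum_{k\le n}|R_k|\le CN\{|t|^3+\rho t^2\min(1,|t|m_0)\}\le C\delta_nu^2(1+u).\tag{4.7}$$

*Step 2. A better bound for $k>7n/8$.* Fix $r$ with $r(1-2/\tau)\ge4$. Put $\lambda=(1+u)^{-r}$ and $\epsilon=(\tau-2)/(2\tau+r)$, and suppose that $u\le n^\epsilon$. Since $b\ge1/n$,
$$\{(1+u)^2/n\}^\tau\le C\lambda b^2.\tag{4.8}$$
Apply Lemma 3.2 with $J=(n/2,3n/4]$. For $l\ge3n/4$ and every bounded function $A$ of $\{X_j:j>l\}$, it gives
$$|E[Ae^{itS_l}]|\le C\lambda\{E|A|+b^2\|A\|_\infty\}.\tag{4.9}$$
In particular, $|\varphi_l|\le C\lambda$ and $|\varphi_{l+1}-\varphi_l|\le C\lambda|t|$.

We claim that for $k>7n/8$ the bounds (4.6) hold with $\theta_\lambda$ in place of $a_j^2\theta$ and $a_l^2\theta$. If the smallest index in a term is at least $3n/4+1$, then (4.9) supplies the factor $\lambda$ in the bound involving $b^2$, while the mixing bound remains valid. Otherwise the largest gap is at least $n/20$. The mixing bound alone then suffices, because $n^{-\tau}\le C\lambda b^2$ by (4.8). This proves the claim.

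By (3.3) and (4.5), it follows that
$$|R_k|\le C\lambda^{1-2/\tau}n^{-1}\delta_nu^2(1+u),\qquad k>7n/8.$$
Together with (4.2), (4.7) and Lemma 3.1, this gives
$$|\varphi_n(t)-e^{-t^2\sigma^2/2}|\le C\delta_nu^2(1+u)\{e^{-cu^2}+(1+u)^{-4}\},\qquad u\le n^\epsilon.$$
The integral of the right side against $du/u$ is $O(\delta_n)$.

*Step 3. The range $u>n^\epsilon$.* Lemma 3.2 with $H=1$ and an integer $r'\ge1/\epsilon$ gives
$$|\varphi_n(t)|+e^{-t^2\sigma^2/2}\le C\{u^{-r'}+(u^2/n)^\tau\}.$$
The integral against $du/u$ over $n^\epsilon<u\le U$ is $O(n^{-1}+(U^2/n)^\tau)$. □

*Proof of Lemma 3.4.* Take $\tau=4$, and put
$$u=T\sqrt N,\qquad \beta=n^{3/8}/u,\qquad W=\beta T,\qquad q=\lfloor\beta n\rfloor.$$
Then $n^{7/16}\le u\le n^{1/2}$ and $n^{-1/8}\le\beta\le n^{-1/16}$. Also $|h(y)|\le C(1+T|y|)^{-6}$. Let $S^{(k)}$ be the sum $S$ computed from $X_{k+1},\dots,X_{k+n}$. It has the same law as $S$.

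*Step 1. Averaging over shifts.* Suppose that $|\zeta_j(y)|\le\epsilon_j1\{|y-x|\le Bb_j\}$. The geometric mean of the bounds from (3.1) and Lemma 4.1 gives, for $j\ne l$,
$$|\operatorname{Cov}(\zeta_j(X_j),\zeta_l(X_l))|\le C\epsilon_j\epsilon_l\sqrt{b_jb_l}\,|j-l|^{-2}.$$
Hence $\operatorname{Var}\sum_j\zeta_j(X_j)\le C\sum_j\epsilon_j^2b_j$.

For $1\le k<q$ and $k<j\le n-k$, the assumptions on $K$ and $b_j$ give
$$|g_j(y)-g_{j+k}(y)|\le Cw_j(k/j)\,1\{|y-x|\le Bb_j\}.$$
Apart from these differences, $S^{(k)}-S^{(0)}$ consists of three sums, each of at most $2k$ terms. Since $w_j^2b_j\le b$, we obtain $E(S^{(k)}-S^{(0)})^2\le Cbk$. Stationarity and dyadic chaining now give
$$E\max_{k<q}(S^{(k)}-S^{(0)})^2\le C\beta N\log^2n.$$

Put $R=\beta^{1/3}\sqrt N$. Theorem 2.1 gives $\Delta_{\nu n}\le Cn^{-4/9}$. Therefore, for every $z$,
$$P\Big(\min_{k<q}|S^{(k)}-z|\le R\Big)\le P(|S-z|\le2R)+\frac{C\beta N\log^2n}{R^2}\le C\beta^{1/3}\log^2n.$$
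Outside this event, the average $\bar h(z)=q^{-1}\sum_{0\le k<q}h(S^{(k)}-z)$ is $O(n^{-2})$, because $TR\ge n^{1/3}$. Since $E\bar h(z)=Eh(S-z)$, the Cauchy–Schwarz inequality yields
$$|Eh(S-z)|^2\le C\beta^{1/3}(\log n)^2E\bar h(z)^2+Cn^{-4}.\tag{4.10}$$

Let $\Omega$ be the convolution of $\kappa$ with $(1+y^2)^{-1}$. Then $\Omega(y)\asymp(1+y^2)^{-1}$, and its Fourier transform is bounded and supported in $[-1,1]$.

The function $z\mapsto Eh(S-z)$ has spectrum in $[-2T,2T]$. It therefore equals its convolution with $T\Xi(T\,\cdot)$, where $\Xi$ is a fixed Schwartz function. Since $|\Xi(Ty)|\le C\Omega(Wy)$,
$$|Eh(S-a)|^2\le CT\int\Omega(W(z-a))\,|Eh(S-z)|^2dz.$$
Insert (4.10), expand $\bar h^2$ and use stationarity. This gives
$$|Eh(S-a)|^2\le C\beta^{1/3}(\log n)^2\,\frac1q\sum_{0\le k<q}|J_k|+Cn^{-3},\tag{4.11}$$
where
$$J_k=T\int\Omega(W(z-a))\,E[h(S^{(0)}-z)h(S^{(k)}-z)]\,dz.$$

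*Step 2. Two bounds for $J_k$.* Put $\Psi_k(\omega,t)=E\exp\{i\omega S^{(0)}+it(S^{(0)}-S^{(k)})\}$. Fourier inversion gives
$$|J_k|\le\frac C{WT}\int_{|\omega|\le W}\int_{T/2\le|t|\le2T}|\Psi_k(\omega,t)|\,dt\,d\omega.\tag{4.12}$$
Alternatively, the decay of $h$ shows that, for $0<T'\le T$,
$$|J_k|\le CE\big[\Omega(W(S^{(0)}-a))\,\Omega(T'(S^{(0)}-S^{(k)}))\big].$$
Inverting the two factors $\Omega$, we obtain
$$|J_k|\le\frac C{WT'}\int_{|\omega|\le W}\int_{|t|\le T'}|\Psi_k(\omega,t)|\,dt\,d\omega.\tag{4.13}$$

*Step 3. Two bounds for $\Psi_k$.* Let $|\omega|\le W$, $|t|\le2T$ and $k<q$. At a time $j\in(n/2,n]$, the function of $X_j$ in the exponent is, up to an additive constant,
$$\omega g_j(y)+t\{g_j(y)-g_{j-k}(y)\}=w_j\{\omega K(z)+t(K-K_d)(z)\}.$$
Here $z=(x-y)/b_j$, $d=\log(b_{j-k}/b_j)\asymp k/n$ and $K_d(z)=e^{-\nu d/2}K(e^{-d}z)$.

As $d\downarrow0$, the quotient $(K-K_d)/d$ converges boundedly almost everywhere, and in $L^2$, to $\nu K/2+zK'$. This limit is not a multiple of $K$. Otherwise $K$ would be a multiple of a power of $|z|$ on each half-line, contrary to (A3). The Gram matrix of $K$ and $(K-K_d)/d$ is therefore uniformly nonsingular for small $d$.

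Thus Lemma 3.2 applies with $s=|\omega|+|t|k/n\le3W$. Since $(bW^2)^4=1/n$, it gives, for every fixed $r$,
$$|\Psi_k(\omega,t)|\le C\{1+\sqrt N(|\omega|+|t|k/n)\}^{-r}+C/n.\tag{4.14}$$

At a time $j\in(n,n+k]$, the function in the exponent is $-tg_{j-k}$. Applying Lemma 3.2 on this interval gives
$$|\Psi_k(\omega,t)|\le C(1+|t|\sqrt{kb})^{-4}+C(bt^2)^4.\tag{4.15}$$

*Step 4. Summation.* Take $\epsilon=1/500$ and $r=500$, and put $k_1=2n^{1+\epsilon}/u$. By (4.12) and (4.14), $|J_k|\le C/n$ for $k>k_1$.

For $k\le k_1$, (4.14) gives $|\Psi_k|\le C/n$ unless $|\omega|\le n^\epsilon/\sqrt N$. These exceptional values of $\omega$ form a proportion $n^{\epsilon-3/8}$ of $[-W,W]$, and for them we use (4.15). For $k\ge1$ let $T_k^*=k^{-1/18}b^{-1/2}$, so that
$$T_k^*\sqrt{kb}=k^{4/9},\qquad \{b(T_k^*)^2\}^4=k^{-4/9}.$$
If $T_k^*\le T$, use (4.13) with $T'=T_k^*$. Otherwise, and for $k=0$, use (4.12). In all cases
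$$|J_k|\le Cn^{\epsilon-3/8}\big\{(1+k)^{-4/9}+(1+u\sqrt{k/n})^{-4}\big\}+C/n.$$
The sum of the braces over $k\le k_1$ is $O(k_1^{5/9}+n/u^2)=O(k_1^{5/9})$. Since $q\asymp n^{11/8}/u$,
$$\frac1q\sum_{0\le k<q}|J_k|\le Cn^{2\epsilon-3/4}(u/n)^{4/9}+C/n.$$
Substitute this in (4.11), and use $n^{7/16}\le u\le n^{1/2}$. We obtain
$$|Eh(S-a)|^2\le C(\log n)^2\{n^{2\epsilon-73/72}+n^{-49/48}\}\le Cn^{-1-1/125}.\qquad\square$$

*Proof of Lemma 3.5.* By translation, take $x=0$.

*Step 1. The process.* For $l\ge1$ put $m_l=2^l$, $h_l=m_l^{-\tau/2}$ and $A_l=\{h_{l+1}<|y|\le h_l\}$, so that $h_l\le|A_l|\le2h_l$. Put $A_0=\{1<|y|\le4\}$. Let $\psi_l$ be the uniform density on $A_l$, and let $f$ be the uniform density on $[-4,4]$.

Let $\Pi=(\Pi_{sl})_{s\in\mathbb Z,\,l\ge1}$ be independent Poisson variables with means $\lambda_l=m_l^{-\tau-1}$. Fix an integer $D\ge\max(3,1/\gamma)$ and define
$$H_{jl}=\sum_{s=j-m_l+1}^j\Pi_{sl},\qquad \pi_{jl}=\frac{H_{jl}}{2D}\,1\Big\{\sum_{l'\ge l}H_{jl'}\le D\Big\},$$
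$$f_j=f+\sum_{l\ge1}(\pi_{jl}-E\pi_{jl})(\psi_l-\psi_0).$$
Here $H_{jl}$ is Poisson with mean $h_l^2$, and $\sum_l\pi_{jl}\le1/2$. On each $A_l$, $l\ge0$, we have $f_j\ge1/8-1/12$. Thus $f_j$ is a random probability density.

Generate $X_j$ from $f_j$ by the quantile transformation, using i.i.d. uniform variables independent of $\Pi$. The process is stationary with marginal density $f$.

On $A_l$ with $l\ge1$ we have $f_j\le C(1+H_{jl}/h_l)$, and elsewhere $f_j\le C$. Hence $\sup_yEf_j(y)^2<\infty$. The joint densities $E[f_j(y)f_k(z)]$ are therefore uniformly bounded, and (A2) holds.

Replace $\Pi_{sl}$ by zero for all $s\le0$. This makes $(X_j,(H_{jl})_l)_{j\ge m}$ independent of the original variables with $j\le0$. It changes that sequence with probability at most
$$\sum_l\lambda_l(m_l-m)_+\le Cm^{-\tau}.$$
So the joint sequence $(X_j,(H_{jl})_l)$ has mixing coefficients $O(m^{-\tau})$, and (A1) holds.

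*Step 2. Conditional moments.* Let $l_j$ be the least $l\ge1$ with $h_{l+1}<Bb_j$. Then $g_j$ vanishes on $A_l$ for $1\le l<l_j$. The variable $Q_j=\sum_{l\ge l_j}H_{jl}$ is Poisson with mean at most $Cb_j^2$.

If $g_j$ does not vanish on $A_0$, then $Bb_j>1$ and $l_j=1$. In all cases, therefore, the restriction of $f_j$ to $[-Bb_j,Bb_j]$ is non-random on $\{Q_j=0\}$, and
$$\int_{|y|\le Bb_j}|f_j-f|\le C(1\{Q_j>0\}+b_j^2).\tag{4.16}$$

Let $\mu_{j1},\mu_{j2},\mu_{j3}$ be the conditional mean, variance and third central moment of $g_j(X_j)$ given $\Pi$. Put $e_n=n^{-1}\sum_{j\le n}b_j^{1-2/\tau}$. This tends to zero if $\tau>2$ and equals $1$ if $\tau=2$.

By (4.16), $E\mu_{j2}\le Cb$ for all $j$, and $E\mu_{j2}\ge cb$ for $j>n/2$. So $v^2:=\sum_jE\mu_{j2}\asymp N$. The variable $\mu_{j2}$ is bounded by $Cw_j^2$ and is constant on $\{Q_j=0\}$. For $j\le k$ this gives
$$|\operatorname{Cov}(\mu_{j2},\mu_{k2})|\le Cw_j^2\min\{b_j^2,(k-j)^{-\tau}\},$$
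and hence
$$\operatorname{Var}\sum_j\mu_{j2}\le C\sum_jw_j^2b_j^{2-2/\tau}\le CNe_n.\tag{4.17}$$
Since $K\ge0$, we have $\Gamma:=\sum_j\int g_j^3f\asymp N$. By (4.16),
$$E\Big|\sum_j\mu_{j3}-\Gamma\Big|\le C\sum_jw_j^3b_j^2\le Cb\sum_jb_j=o(N).\tag{4.18}$$

Put $G_{jl}=\int g_j\psi_l\in[0,Cw_j]$, and define
$$z_{sl}=\frac1{2D}\sum_{j\in[s,s+m_l)\cap[1,n]}G_{jl},\qquad Y=\sum_{s\in\mathbb Z,\,l\ge1}z_{sl}(\Pi_{sl}-\lambda_l).$$
By the Cauchy–Schwarz inequality,
$$\operatorname{Var}Y=\sum_{s,l}\lambda_lz_{sl}^2\le C\sum_jw_j^2\sum_{l\ge l_j}m_l^{1-\tau}\le CNe_n.\tag{4.19}$$

Write $\sum_j(\mu_{j1}-E\mu_{j1})=Y+Y'$. The remainder $Y'$ comes from the truncation in $\pi_{jl}$ and from the finitely many $j$ with $Bb_j>1$. For $l\ge l_j$ the truncation acts only on $\{Q_j>D\}$, and $\|Q_j1\{Q_j>D\}\|_2\le Cb_j^{D+1}$. Hence
$$\|Y'\|_2\le C\sum_jw_jb_j^{D+1}\le C\sqrt b\sum_{j\ge1}b_j^{D+1/2}\le C\sqrt b.\tag{4.20}$$
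In particular,
$$\sigma^2=v^2+\operatorname{Var}Y+O(\sqrt{bN})\asymp N.$$

*Step 3. The characteristic function.* Let $t=u/\sigma$ with $1\le u\le2$. Given $\Pi$, the summands are independent and uniformly bounded. Taylor's formula gives
$$E[e^{itS}\mid\Pi]=\exp\Big\{it(Y+Y')-\frac{t^2}2\sum_j\mu_{j2}-\frac{it^3}6\sum_j\mu_{j3}+O\Big(t^4\sum_j\mu_{j2}\Big)\Big\}.$$
Use $|e^a-e^{a'}|\le|a-a'|$ for $\operatorname{Re}a,\operatorname{Re}a'\le0$, together with (4.17), (4.18) and (4.20). We get
$$\varphi_n(t)=Ee^{itY}\,e^{-t^2v^2/2-it^3\Gamma/6}+O(\varepsilon_nN^{-1/2}),$$
where $\varepsilon_n\to0$ if $\tau>2$ and $\varepsilon_n=1$ if $\tau=2$. The Poisson formula for $Ee^{itY}$ and the expansion of $\sigma^2$ now give the stated representation, with
$$\Lambda_n(u)=-\frac{it^3\Gamma}6+\sum_{s,l}\lambda_l\,\Upsilon(tz_{sl}),\qquad \Upsilon(z)=e^{iz}-1-iz+\frac{z^2}2.$$

For $z\ge0$ we have $\operatorname{Re}\Upsilon(z)\ge0\ge\operatorname{Im}\Upsilon(z)$ and
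$$c\min(z^2,z^3)\le|\Upsilon(z)|\le z^2.$$
So all terms of $\Lambda_n$ lie in the fourth quadrant, and $|\Lambda_n|$ is at least $2^{-1/2}$ times the sum of their moduli. By (4.19), $|\Lambda_n|\le C(N^{-1/2}+e_n)$.

*Step 4. The lower bound.* For $j>n/2$,
$$\sum_{l\ge1}|A_l|G_{jl}=\int g_j=w_jb_j\ge b.$$
Levels with $h_l>Cb$ contribute nothing to this sum. For a sufficiently small constant $c'$, levels with $h_l<c'b$ contribute at most $b/2$ in total. Only boundedly many levels remain. Hence some $l$ with $h_l\asymp b$, that is $m_l\asymp m_0$, satisfies $\sum_jG_{jl}\ge cn$.

For this $l$ we have $\sum_sz_{sl}\ge cnm_0$ and $z_{sl}\le Cm_0$. Since $m_0\le1/b\le n$, at most $Cn$ of the $z_{sl}$ are nonzero. Thus at least $cn$ of them exceed $cm_0$. As $\lambda_l\asymp b^2/m_0$,
$$|\Lambda_n|\ge cN^{-1/2}+cn\,\frac{b^2}{m_0}\,\frac{m_0^2}N\min\Big(1,\frac{m_0}{\sqrt N}\Big)\ge c\delta_n.$$

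Finally, let $\tau=2$ and $nb^3=O(1)$. Then $m_0=1/b\ge c\sqrt N$, so $tz_{sl}\ge c$ for the same $cn$ indices. On this range $\operatorname{Re}\Upsilon(z)\ge cz^2$. Therefore $\operatorname{Re}\Lambda_n\ge cbm_0=c$. □
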